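# A Short Convergence Proof for Byzantine-Resilient Scalar Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Su and Vaidya analyzed a trimmed gradient method for synchronous directed networks that contain Byzantine agents. Their main theorem concerns smooth scalar convex costs and networks in which every reduced graph has a source. It states that the good agents approach the minimizers of convex combinations of the good costs in which many coefficients are bounded away from zero. We give a short, self-contained proof. The idea is to compare all gradients with the derivatives at one fixed point outside the target set.**

**The costs need only be convex and differentiable, have bounded derivatives, and attain their minima. The stepsizes need only be nonnegative, vanishing and non-summable. The resulting bound on the coefficients is at least as strong as the original one.**

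## I. Introduction

In Byzantine-resilient optimization, each agent of a network holds a private cost function, and up to $b$ unidentified agents may send arbitrary messages. Su and Vaidya [1] ask the good agents to minimize some convex combination of the good costs in which at least $\gamma$ coefficients are at least $\beta$. Their main result [1, Theorem 3] shows that, for scalar costs, a trimmed gradient method does so asymptotically, with explicit $\beta$ and $\gamma$. It applies to every network that satisfies the graph condition for iterative Byzantine consensus.

Their proof has four components:

1. a representation of the dynamics by stochastic matrices, with an estimate for their backward products;
2. a proof that the target set is convex and closed;
3. an exact expression of every trimmed gradient as an admissible combination of good gradients, with coefficients that vary with the agent and the iteration;
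4. a perturbed recursion for the distance to the target set, resolved by a case analysis of "resilient points."

The proof given here uses none of the four, and it invokes no result from the literature. Its features are as follows.

- **One inequality replaces the exact expression.** Fix a feasible point $y$ to the right of the target set. While the good estimates are at least $y$, every trimmed gradient is at least $p'(y)$, for a single explicit objective $p$ that depends on neither the agent nor the iteration. The intermediate value theorem shows that $p'(y)>0$ (Lemma 2).
- **No errors accumulate.** The largest good estimate then drifts down to $y$ (Lemma 3). This step needs no information on the shape of the target set and no rate of consensus. That the disagreement tends to zero follows from a known counting argument, which we give in full (Lemma 1).
- **The theorem is obtained at full strength.** Under Assumptions 1 and 2 below, Theorem 1 gives the value of $\gamma$ in [1] with $\beta=1/(2\gamma)$, which is at least the value of $\beta$ in [1]. Lipschitz gradients, compact sets of minimizers, and monotone or square-summable stepsizes are not required.

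## II. Related Work

**Byzantine-resilient consensus:** Approximate agreement by trimming goes back to Dolev et al. [2]. Vaidya, Tseng and Liang [3] found the tight condition for iterative algorithms on directed graphs, which appears below as property (C). They proved contraction by splitting the agents at the midpoint of their range. The matrix representation used in [1] is due to Vaidya [4].

LeBlanc et al. [5] proved consensus by shrinking a set of high agents and a set of low agents simultaneously. Sundaram and Gharesifard [6] gave a contraction argument of this kind in the presence of gradient steps, for broadcasting adversaries. Lemma 1 adapts the arguments of [3], [5], [6], and we claim no novelty for its method.

**Distributed optimization:** The problem, the algorithm and the theorem reproved here are due to Su and Vaidya [1], [7]–[10]. Theirs is the only earlier proof that we know of. It is outlined in [1], and detailed arguments appear in [9] for complete graphs and in [10] for directed graphs with constraints. Two devices that we use also occur in their work [8], [9]: ranking the local derivatives at a point, and mixing objectives until a derivative vanishes.

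The closest precedent for Lemma 3 is [6, Theorem 7.1]. It follows the largest good estimate after consensus, with vanishing and non-summable stepsizes. That theorem concerns a different, unconstrained algorithm and gives convergence to the convex hull of the local minimizers, with no lower bound on the coefficients. Our contribution is Lemma 2, which allows such a drift argument to reach the smaller target set of [1].

## III. Problem Formulation

### A. Network Model

The agents $\mathcal V=\{1,\dots,n\}$ communicate in synchronous iterations over a directed graph $G(\mathcal V,\mathcal E)$ without self-loops. Agent $i$ has a set $\mathcal N_i$ of incoming neighbors, of size $d_i$.

### B. Fault Model

The Byzantine agents form a set $\mathcal A$ of size $\phi\le b$, where $n\ge 3b+1$. They may send arbitrary real values, and different values to different neighbors. A message that they withhold is replaced by a default value. All other agents are *good*. We write $\phi_i\triangleq|\mathcal N_i\cap\mathcal A|$.

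### C. Byzantine-Resilient Multi-Agent Optimization

Let $\mathcal X\subseteq\mathbb R$ be a nonempty closed interval, possibly unbounded. Each good agent $j$ has a convex differentiable cost $f_j:\mathcal X\to\mathbb R$ that attains its minimum.

**Definition 1** ([1])**.** A function is *$(\beta,\gamma)$-valid* if it is a convex combination of the good costs with at least $\gamma$ coefficients greater than or equal to $\beta$. The set $X(\beta,\gamma)$ consists of all points that minimize some $(\beta,\gamma)$-valid function over $\mathcal X$.

The good agents must agree asymptotically, and their distance to $X(\beta,\gamma)$ must tend to zero.

## IV. Preliminaries

### A. Projection

Write $Dist(x,Y)\triangleq\inf_{y\in Y}|x-y|$, and let $P_{\mathcal X}[z]$ be the point of $\mathcal X$ nearest to $z$. Since $\mathcal X$ is an interval,
$$P_{\mathcal X}[z]\ \text{ lies between } z \text{ and } y,\quad\text{for every } y\in\mathcal X. \tag{1}$$

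### B. Valid Global Objectives

For a nonempty set $S$ of good agents, let $f_S\triangleq\frac1{|S|}\sum_{j\in S}f_j$. This function attains its minimum. Indeed, take a compact subinterval of $\mathcal X$ that contains a minimizer of each $f_j$. By convexity, projecting onto it increases no $f_j$, so it suffices to minimize $f_S$ there.

Definition 1 immediately gives the following.

**(V)** If $|S|=\gamma$ and $q$ is any convex combination of the good costs, then $\frac12(f_S+q)$ is $(\frac1{2\gamma},\gamma)$-valid.

### C. Byzantine Consensus

A *reduced graph* is obtained from $G$ by deleting $\mathcal A$ and then deleting at most $b$ further incoming edges at each good agent.

**Assumption 1.** Every reduced graph has a source, that is, an agent with a directed path to all its other agents.

We use this assumption through the following consequence.

**(C)** Of any two disjoint nonempty sets of good agents, one contains an agent with at least $b+1$ good incoming neighbors outside that set.

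If (C) failed, deleting all edges that enter either set would give a reduced graph. Its source would have to belong to both sets, which is impossible.

As in [1], we have $d_i\ge 2b+1$ when $b\ge1$, since the algorithm is not defined otherwise. This is automatic when Assumption 1 is imposed for every possible $\mathcal A$. For if $d_i\le2b$, we could declare $\min\{b,d_i\}$ incoming neighbors of $i$ Byzantine and delete all remaining edges at $i$, obtaining a reduced graph in which $i$ is isolated.

## V. Byzantine-Resilient Gradient Descent over Networks

The operation $\mathsf{Trim}$ discards the $b$ smallest and the $b$ largest entries of a multiset. We call the remaining entries *survivors*.

**Algorithm 1** (Su and Vaidya [1])**.** Each good agent $i$ starts at some $x_i[0]\in\mathcal X$. In iteration $t\ge1$ it does the following.

1. Send $x_i[t-1]$ and $f_i'(x_i[t-1])$ to all outgoing neighbors.
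2. Trim the $d_i$ received estimates. Let $\widetilde x_i[t]$ be the average of the survivors together with $x_i[t-1]$.
3. Trim the multiset formed by the $d_i$ received gradients and $f_i'(x_i[t-1])$. Let $\widetilde g_i[t]$ be the average of the smallest and the largest survivor.
4. Set $x_i[t]=P_{\mathcal X}\big[\widetilde x_i[t]-\lambda[t]\,\widetilde g_i[t]\big]$.

**Assumption 2.** The good costs are as in Section III-C and satisfy $|f_j'|\le L$ on $\mathcal X$. The stepsizes satisfy $\lambda[t]\ge0$, $\lambda[t]\to0$ and $\sum_t\lambda[t]=\infty$.

**Theorem 1** (main result)**.** *Let Assumptions 1 and 2 hold, and put*
$$\widetilde\gamma\triangleq\min_{i\in\mathcal V\setminus\mathcal A}(d_i+1-\phi_i-b),\qquad Y\triangleq X\Big(\frac1{2\widetilde\gamma},\,\widetilde\gamma\Big).$$
*In every execution of Algorithm 1, all good agents $i,j$ satisfy*
$$|x_i[t]-x_j[t]|\to0\qquad\text{and}\qquad Dist(x_i[t],Y)\to0 .$$

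Note that $1\le\widetilde\gamma\le n-\phi$. Theorem 1 contains [1, Theorem 3 and Corollary 1]. The hypotheses there imply Assumption 2, and the threshold there is
$$\widetilde\beta=\min\Big\{\frac1{2\max_{i\in\mathcal V\setminus\mathcal A}(d_i+1-\phi_i-b)},\ \frac1{n-\phi}\Big\}\le\frac1{2\widetilde\gamma},$$
so that $Y\subseteq X(\widetilde\beta,\widetilde\gamma)$.

## VI. Main Analysis

Let $M[t]$ and $m[t]$ be the largest and the smallest good estimate at time $t$, and let $D[t]\triangleq M[t]-m[t]$. The reflection $x\mapsto-x$ maps executions to executions, so every argument below has a mirror image.

The extreme survivors of $\mathsf{Trim}$ are the $(b+1)$-th smallest and the $(b+1)$-th largest entry, and at most $b$ entries come from Byzantine agents. Hence:

**(T1)** Every survivor lies between the smallest and the largest good entry.

**(T2)** At most $b$ entries are below the smallest survivor, and at most $b$ are above the largest.

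By (T1), all numbers averaged in step 2 lie in $[m[t-1],M[t-1]]\subseteq\mathcal X$, and $|\widetilde g_i[t]|\le L$. Together with (1), this gives
$$m[t-1]\le\widetilde x_i[t]\le M[t-1],\qquad |x_i[t]-\widetilde x_i[t]|\le L\lambda[t]. \tag{2}$$

### A. Achievability of Consensus

**Lemma 1.** $D[t]\to0$.

*Proof.* Fix $s\ge0$ and let $\epsilon_s\triangleq L\sup_{t>s}\lambda[t]$. For $k\ge0$, put
$$U_k=M[s]+k\epsilon_s,\qquad u_k=m[s]-k\epsilon_s,\qquad r_k=\tfrac12n^{-k}D[s].$$
By (2), the good estimates at time $s+k$ lie in $[u_k,U_k]$. Consider the sets of good agents near the two ends:
$$S_k=\{i: x_i[s+k]>U_k-r_k\},\qquad T_k=\{i: x_i[s+k]<u_k+r_k\}.$$
The sets $S_0$ and $T_0$ are disjoint, because $U_0-r_0=u_0+r_0$.

In iteration $s+k+1$, a good agent $i$ averages at most $n$ numbers, each at most $U_k$. If one of them is at most $U_k-r_k$, then
$$x_i[s+k+1]\le U_k-r_k/n+\epsilon_s=U_{k+1}-r_{k+1},$$
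so $i\notin S_{k+1}$. If $i\notin S_k$, its own estimate is such a number. If $i$ has $b+1$ good incoming neighbors outside $S_k$, its smallest survivor is such a number, by (T2). The mirror statements hold for $T_k$.

Thus neither set ever gains an agent, and by (C) one of them loses an agent whenever both are nonempty. So $S_n$ or $T_n$ is empty, and
$$D[s+n]\le U_n-u_n-r_n=\big(1-\tfrac12n^{-n}\big)D[s]+2n\epsilon_s .$$
This holds for every $s$, and $\epsilon_s$ is nonincreasing. Iterating gives $\limsup_tD[t]\le4n^{n+1}\epsilon_s$ for every $s$, and $\epsilon_s\to0$. ∎

### B. Convergence Analysis

From now on, "valid" means $(\frac1{2\widetilde\gamma},\widetilde\gamma)$-valid. Fix any set $R$ of $\widetilde\gamma$ good agents and a minimizer $x^*$ of $f_R$. Since $f_R$ is valid, $x^*\in Y$.

**Lemma 2.** *Let $y\in\mathcal X\setminus Y$ with $y>x^*$. There is $\delta>0$ such that, whenever $m[t-1]\ge y$, every good agent $i$ has $\widetilde g_i[t]\ge\delta$.*

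*Proof.* List all good agents in nondecreasing order of $f_j'(y)$. Let $\ell$ be the first agent and $S$ the set of the first $\widetilde\gamma$ agents. Put
$$\delta\triangleq\tfrac12\big(f_\ell'(y)+f_S'(y)\big).$$

Suppose $m[t-1]\ge y$. By convexity, $f_j'(x_j[t-1])\ge f_j'(y)$ for every good $j$. By (T1), the smallest surviving gradient at agent $i$ is therefore at least $f_\ell'(y)$. Agent $i$ holds gradients from $d_i+1-\phi_i\ge\widetilde\gamma+b$ good agents. By (T2), some $\widetilde\gamma$ of these do not exceed the largest survivor, and their mean is at least $f_S'(y)$. Hence $\widetilde g_i[t]\ge\delta$.

To see that $\delta>0$, let a function $p$ move along the two line segments
$$\tfrac12(f_\ell+f_S)\ \longrightarrow\ \tfrac12(f_R+f_S)\ \longrightarrow\ f_R .$$
Every such $p$ is valid by (V), applied with $S$ on the first segment and with $R$ on the second. The number $p'(y)$ varies continuously along the path. It never vanishes, since $y$ would then minimize $p$ and belong to $Y$. Its final value $f_R'(y)$ is nonnegative, because $y$ lies to the right of a minimizer of $f_R$. So its initial value $\delta$ is positive. ∎

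**Lemma 3.** *Let $y\in\mathcal X\setminus Y$ with $y>x^*$. Then $\limsup_tM[t]\le y$.*

*Proof.* If $m[t-1]\ge y$, then Lemma 2, (1) and (2) give
$$M[t]\le\max\{y,\ M[t-1]-\delta\lambda[t]\}.$$
If $m[t-1]<y$, then (2) gives
$$M[t]\le y+D[t-1]+L\lambda[t].$$
Let $\eta>0$. By Lemma 1, there is $s$ such that $D[t-1]+L\lambda[t]\le\eta$ for all $t>s$. For these $t$, both cases yield $M[t]\le\max\{y+\eta,\ M[t-1]-\delta\lambda[t]\}$. By induction,
$$M[t]\le\max\Big\{y+\eta,\ \ M[s]-\delta\sum_{k=s+1}^t\lambda[k]\Big\}.$$
The sum diverges, so $M[t]\le y+\eta$ for all large $t$. ∎

*Proof of Theorem 1.* The first assertion is Lemma 1. Suppose the second fails for a good agent $i$. Then, for some $\eta>0$, infinitely many terms $x_i[t]$ are at distance at least $2\eta$ from $Y$ and lie on the same side of $x^*$. By reflection, assume that they lie to its right, and let $z$ be their infimum.

We have $z\in\mathcal X$, $z\ge x^*$ and $Dist(z,Y)\ge2\eta$. Since $x^*\in Y$, it follows that $z\ge x^*+2\eta$. The point $y=z-\eta$ therefore lies in $\mathcal X\setminus Y$ and exceeds $x^*$. But $\limsup_tM[t]\ge z>y$, which contradicts Lemma 3. ∎

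## VII. Discussion

The analysis in [1] transfers gradients from one agent's estimate to another's. Each transfer costs a Lipschitz error, which must then be controlled over time. Comparing every gradient with its value at a fixed point $y$ costs nothing, because the derivative of a scalar convex function is monotone. The coefficient structure is then needed only to determine the sign of the single number $\delta$.

The threshold $1/(2\widetilde\gamma)$ equals $\widetilde\beta$ on complete graphs. It is strictly larger whenever $2\widetilde\gamma<n-\phi$, or the numbers $d_i-\phi_i$ are not the same for all good agents. As in [1], the theorem gives convergence to a set, and it does not assert that the estimates have a limit.

Open problems:

- The question in [1] of the largest $\beta$ that any algorithm can achieve is not addressed here.
- The contraction factor in Lemma 1 is crude. A useful finite-time bound would require a sharper dependence on the graph.
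- The proof relies on the order of the real line, and we do not know an analogue of Lemma 2 for vector decision variables.
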